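# A Straggler Threshold for Asynchronous Distributed Optimization with Redundant Polyak–Łojasiewicz Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Gupta and Vaidya showed that a server can minimize the sum of $n$ agents' smooth costs while ignoring $r$ stragglers per round, provided all averages of at least $n-r$ costs are strongly convex and share their minimizer. We determine how far this extends when strong convexity is relaxed to the Polyak–Łojasiewicz (PL) inequality. In our model the server broadcasts one point per round, and an adversary who sees that point withholds $r$ replies.

Let $\kappa$ be the condition number and let $\rho=r\kappa/n$. For $\rho<1$, their algorithm still converges linearly. Our main result is that once $\rho$ exceeds an absolute constant, every randomized algorithm needs $\rho^{\Omega(d)}$ rounds to halve the cost in dimension $d\ge3$. This holds even if all costs are nonnegative, vanish at the same single point, and are strongly convex near it. For nonnegative costs with a common zero and $\rho\ge1$, we show that $\kappa(2\rho)^{O(d)}$ rounds suffice.

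We also determine the value of surplus redundancy for such costs. Suppose that redundancy and the PL inequality survive the removal of $k\ge r$ agents, and that $n\ge4\kappa$. Then the change from dimension-free to exponential complexity occurs at $r=\Theta(\sqrt{nk/\kappa})$.

## 1 Introduction

Consider a server and $n$ agents, where agent $i$ holds a differentiable cost $Q_i:\mathbb R^d\to\mathbb R$. For nonempty $S\subseteq[n]$, write
$$Q_S=\frac1{|S|}\sum_{i\in S}Q_i,\qquad Q=Q_{[n]},\qquad X^*=\arg\min Q .$$
The server wants to minimize $Q$ without waiting for the $r$ slowest agents, where $1\le r<n$.

**Model:** In round $t$ the server broadcasts a point $x^t\in\mathbb R^d$. An adversary sees $x^t$ and chooses a set $S^t$ of $n-r$ agents. The server receives $(i,Q_i(x^t),\nabla Q_i(x^t))$ for every $i\in S^t$, and the other replies are lost. An *algorithm* is any rule, possibly randomized, for choosing the queries and an output. Its memory and computation are unlimited.

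**Redundancy in cost functions:** Some agents may never be heard, so the costs must be related. We use the relation proposed by Liu, Gupta and Vaidya [1].

**Definition 1** ([1]). The costs have *$(k,\epsilon)$-redundancy* if, whenever $|S|\ge n-k$, the Hausdorff distance between $\arg\min Q_S$ and $X^*$ is at most $\epsilon$. The case $\epsilon=0$ is called *$k$-redundancy*.

They take $k=r$ and analyze the following method, which we state without its projection step.

> **Algorithm 1** ([1]). In round $t$, set $x^{t+1}=x^t-\eta\sum_{i\in S^t}\nabla Q_i(x^t)$.

Their analysis assumes that each $Q_i$ is $\mu$-smooth and that each $Q_S$ with $|S|\ge n-r$ is $\gamma$-strongly convex. Put
$$\kappa=\mu/\gamma,\qquad \rho=r\kappa/n,\qquad \alpha=1-\rho .$$
Their error bound and their linear rate require $\alpha>0$. Under exact redundancy they prove convergence for every $r<n$ [1, Theorem 3]. Indeed, a step with $\eta=1/((n-r)\mu)$ then contracts the distance to the minimizer by a factor $1-1/\kappa$, whatever $S^t$ is.

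The experiments in [1] train a neural network, and its closing discussion points to local strong convexity as one reason to expect the theory to apply to non-convex costs. We ask how much of the theory does apply. We consider the PL inequality, under which synchronous gradient descent keeps its linear rate.

**Our contributions:** For smooth PL costs in the model above, the condition $\alpha>0$ marks a barrier for all algorithms, up to a constant factor in $r$.

1. *Lower bound (Theorem 2).* If $\rho$ exceeds an absolute constant and $d\ge3$, halving the cost takes $\rho^{\Omega(d)}$ rounds, even under exact redundancy. In contrast, Algorithm 1 converges linearly under exact redundancy when $\rho<1$ (Theorem 1).
2. *The exponent (Theorem 3).* For $r$-redundant nonnegative costs with a common zero and $\rho\ge1$, the cost can be halved in $\kappa(2\rho)^{O(d)}$ rounds.
3. *Surplus redundancy (Theorems 2 and 4).* If such costs remain redundant and PL after removing $k\ge r$ agents, and $n\ge4\kappa$, the barrier moves to $r=\Theta(\sqrt{nk/\kappa})$. A clipped version of Algorithm 1 reaches it. For $k=n-1$, the tolerable fraction of stragglers is of order $1/\sqrt\kappa$ rather than $1/\kappa$.

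The lower bound already applies to two agents and one straggler. The two costs have the same unique minimizer, and all their convex combinations are PL with a constant condition number. Either agent alone could reach relative accuracy $\delta$ in $O(\log(1/\delta))$ gradient steps. A server that hears from one of them in every round needs $2^{\Omega(d)}$ rounds.

### 1.1 Applicability to distributed learning

If a model can fit all its training data, then the agents' losses are nonnegative and have a common zero. This property, called *interpolation*, is a natural source of redundancy. PL-type inequalities are a standard explanation for the success of gradient descent on such models [7]. Our lower bound shows that interpolation, exact redundancy and the PL inequality together do not justify dropping arbitrarily many stragglers. It is a worst-case statement, and it says nothing about a particular network or about independent random delays.

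## 2 Related work

Redundancy of minimizers was introduced for Byzantine fault tolerance [3] and applied to stragglers in [1, 2]. Dutta, Doan and Reed [4] prove convergence guarantees for Byzantine optimization under redundancy and the PL inequality.

The closest work on adversarial stragglers is by Su, Xiang, Xu and Yang [8]. They assume $\frac1n\sum_i\|\nabla Q_i\|^2\le B^2\|\nabla Q\|^2+G^2$ and find the optimal error floor when $B^2r/n$ is below a constant. They also discuss why some such restriction is needed. Allouah et al. [9] prove a breakdown point of order $1/B^2$ for Byzantine agents. Gaucher, Dieuleveut and Hendrikx [10] derive robustness guarantees from the theory of inexact gradients [11].

Interpolation and the PL inequality give $G=0$ and $B^2=\kappa$, so these analyses tolerate a fraction of order $1/\kappa$. Our Theorem 1 is an application of the same inexact-gradient argument, and we claim no novelty for its method. The lower bounds in [8, 9] assert errors that persist after any number of rounds. By Theorem 3, no such bound holds in our interpolating class, where the obstruction is the number of rounds.

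Without stragglers, the deterministic dimension-free complexity of smooth PL minimization is $\Theta(\kappa\log(1/\delta))$ [5, 6, 13]. Tyurin [12] proves time lower bounds for heterogeneous asynchronous optimization, and identifies common minimizers together with a PL inequality for each agent as assumptions needed to escape them. Our instance with $k=n-1$ has both properties. Its hardness comes from stragglers that depend on the query. We know of no earlier exponential lower bound for redundant PL costs with stragglers.

Hiding a minimizer in a small region is a classical technique [14]. Jin et al. [15] hide a random direction from an inexact oracle. Our oracle is exact, and every large average of the costs must be easy to minimize. We meet these requirements with an analogue of the Penrose staircase [16]. Our clipped algorithm uses Huber's loss [17]. Clipping by norm has been used against Byzantine agents [18] and against stale gradients [19].

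## 3 Limits of Redundancy for Non-Convex Costs

A function $f$ is *$\gamma$-PL* if it attains its minimum $f^*$ and $\|\nabla f(x)\|^2\ge2\gamma(f(x)-f^*)$ for all $x$. Throughout, $\mu\ge\gamma>0$ and $1\le r\le k<n$, and the server knows these parameters.

**Assumption 1.** Each $Q_i$ is $\mu$-smooth, that is, $\nabla Q_i$ is $\mu$-Lipschitz.

**Assumption 2.** $Q_S$ is $\gamma$-PL whenever $|S|\ge n-k$.

**Assumption 3** (interpolation). All $Q_i$ are nonnegative, and they have a common zero.

Strong convexity of the subset averages passes to weighted averages, but the PL inequality need not. We therefore also consider a stronger form of Assumption 2.

**Assumption 4.** The function $\sum_iw_iQ_i/\sum_iw_i$ is $\gamma$-PL for every $w\in[0,1]^n$ with at most $k$ entries below $1$.

We begin with the range in which the guarantees of [1] survive. All proofs are in the appendices.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold with $k=r$, that the costs have $(r,\epsilon)$-redundancy, and that $\alpha>0$. Then Algorithm 1 with $\eta=1/(n\mu)$ satisfies*
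$$Q(x^t)-Q^*\le\Big(1-\frac\alpha\kappa\Big)^t\big(Q(x^0)-Q^*\big)+\frac{\kappa\mu\epsilon^2}{2\alpha^2}.$$
*In particular, $\limsup_t\operatorname{dist}(x^t,X^*)\le\kappa\epsilon/\alpha$.*

### 3.1 An exponential lower bound under exact redundancy

Write $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$. For a unit vector $u\in\mathbb R^{d-1}$ and a real $L\ge2$, define the cone
$$K_u=\{(s,y):\langle u,y\rangle>(1-1/L)\|y\|\}.$$

**Lemma 1.** *There is an absolute constant $C_1\ge1$ with the following property. Let $d\ge3$ and $m\ge2$ be integers, let $L\ge2$, and put $\sigma=1/(1000m)$. There are functions $f_0,\dots,f_m:\mathbb R^d\to[0,\infty)$ depending on $u$, and a map $J:\mathbb R^d\to[m]$ independent of $u$, such that:*

1. *Each $f_j$ vanishes exactly at $(0,u)$, is strongly convex near that point, and is at least $1/4$ outside $K_u$. The value $f_j(0)$ is at most $0.27$ and is independent of $u$.*
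2. *Each $f_j$ is $C_1L$-smooth.*
3. *Every convex combination of $f_0,\dots,f_m$ that gives $f_0$ weight at most $1/2$ is $\sigma^2/(64L)$-PL.*
4. *There are functions $f_j^\circ$, independent of $u$, such that $f_j$ and $f_j^\circ$ have the same value and gradient at $x$ whenever $x\notin K_u$ and $j\ne J(x)$.*

The idea is as follows. Outside the narrow cone $K_u$, the gradients visible to the server lead to the axis $y=0$. Along the axis, each of $f_1,\dots,f_m$ is a rescaled sawtooth: it falls gently over $m-1$ consecutive slabs and climbs back in the next one. In the slab where it climbs, it also tilts toward $u$. The tilt removes the stationary points of the sawtooth, which makes the function PL.

The teeth are staggered, so exactly one function climbs in each slab, and the adversary silences the agents who hold it. The server sees a staircase that descends forever, and it never sees the tilt.

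**Theorem 2.** *There is an absolute constant $C_0\ge1$ with the following property. Suppose that $d\ge3$ and*
$$\Lambda:=\frac{\kappa r^2}{C_0\,nk}\ge1 .$$
*For every randomized algorithm that uses at most $T$ rounds, there are costs satisfying Assumptions 1–4, and an adversary, for which the output $\hat x$ satisfies*
$$\Pr\big[Q(\hat x)\le0.9\,Q(0)\big]\le\frac{T+1}2\,\Lambda^{-(d-2)/4}.$$
*All the costs have the same unique minimizer, at distance $1$ from the origin, and are strongly convex near it. In particular, they have $(n-1)$-redundancy. The stragglers are a fixed function of the current query. The algorithm may be told this function and the value $Q(0)$.*

In the setting of [1] we have $k=r$, so $\Lambda=\rho/C_0$.

### 3.2 An upper bound beyond the threshold

From now on, the server is given a point $x^0$ and a positive number $\Delta\ge Q(x^0)$. The next result shows that the base of the exponential is governed by $\rho$, which can be much smaller than $\kappa$.

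**Theorem 3.** *Suppose that Assumptions 1–3 hold with $k=r$, that the costs have $r$-redundancy, and that $\rho\ge1$. A deterministic algorithm finds a point with $Q(\hat x)\le\Delta/2$ within $\kappa(C\rho)^{5d+3}$ rounds, where $C$ is an absolute constant.*

Restarting from $\hat x$ with the bound $\Delta/2$ gives any desired accuracy.

## 4 Exploiting Surplus Redundancy

For $k>r$, Theorem 2 leaves room to improve on the condition $\alpha>0$. The following algorithm does so by reducing the weight of agents whose loss is large.

> **Algorithm 2** (loss-clipped gradient descent). Let $\theta_t=\frac{n\Delta}k\big(1-\frac1{8\kappa}\big)^t$. In round $t$, set
> $$x^{t+1}=x^t-\frac1{n\mu}\sum_{i\in S^t}w_i^t\,\nabla Q_i(x^t),\qquad w_i^t=\sqrt{\frac{\theta_t}{\max\{\theta_t,Q_i(x^t)\}}}.$$

With these weights, a missing agent would have contributed a vector of norm at most $\sqrt{2\mu\theta_t}$. At most $k$ agents are clipped in any round, so the surplus redundancy keeps the full weighted gradient large.

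**Theorem 4.** *Suppose that Assumptions 1–3 hold and that the costs have $k$-redundancy. Suppose also that either $n\ge4\kappa$ or Assumption 4 holds. If $8\kappa r^2\le nk$, then against every adversary Algorithm 2 satisfies*
$$Q(x^t)\le2\kappa\Big(1-\frac1{8\kappa}\Big)^t\Delta .$$

To collect the results, let $T^*$ be the least number of rounds in which some algorithm achieves $Q(\hat x)\le\Delta/2$ with probability at least $1/2$. This is required against every adversary and for all $k$-redundant costs satisfying Assumptions 1–3. Theorems 1–4 give the following.

**Corollary 1.** *Let $d\ge3$.*

*(a) Let $k=r$. If $\rho<1$, then $T^*\le\lceil\kappa/\alpha\rceil$. If $\rho\ge2C_0$ and $d\ge\log\kappa$, then $\log(T^*+1)=\Theta(d\log\rho)$.*

*(b) Let $r\le k$ and $n\ge4\kappa$. If $r\le\sqrt{nk/(8\kappa)}$, then $T^*=O(\kappa\log(2\kappa))$. If $r\ge\sqrt{2C_0nk/\kappa}$, then $T^*+1\ge2^{(d-2)/4}$.*

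*If the costs are also required to satisfy Assumption 4, part (b) holds without the condition $n\ge4\kappa$.*

## 5 Summary

For strongly convex costs, exact redundancy makes the distance to the minimizer decrease under every admissible set of replies. PL costs need not share such a measure of progress. For them, the condition $\alpha>0$ of [1] is sufficient, and for $k=r$ no dimension-free algorithm improves on it by more than a constant factor in $r$. Under the conditions of Theorem 4, additional redundancy raises the tolerable number of stragglers in proportion to $\sqrt k$.

**Discussion on limitations:** The constant $C_0$ is large, and we have not optimized it. For $k\gg r$ and $n<4\kappa$, we have not determined the threshold without Assumption 4. Theorems 3 and 4 use function values and the knowledge that the optimal loss is zero.

The lower bound relies on a common query and on replies that do not arrive during the $T$ rounds. It covers the stale-gradient method of [1, Section 3.2], whose hypothesis is already met by $n-r$ fresh replies per round. It does not cover systems that guarantee prompt delivery of late replies, or that send different points to different agents. Against a deterministic algorithm the straggler schedule can be fixed in advance. Against a randomized algorithm, our adversary must see the query.

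## A Appendix: Standard facts and proof of Theorem 1

Let $f$ be $M$-smooth. We use three standard facts.

**(F1)** For all $x$ and $g$,
$$f(x-g/M)\le f(x)-\frac1{2M}\|\nabla f(x)\|^2+\frac1{2M}\|g-\nabla f(x)\|^2 .$$
This is the descent lemma after completing the square.

**(F2)** If $f\ge0$, then $\|\nabla f\|^2\le2Mf$. This is (F1) with $g=\nabla f(x)$.

**(F3)** If $f$ is $\gamma$-PL and $D=\operatorname{dist}(x,\arg\min f)$, then $f(x)-f^*\ge\gamma D^2/2$ [6, Theorem 2 and its proof]. Consequently $\|\nabla f(x)\|\ge\gamma D$.

*Proof of Theorem 1.* Let $x^*$ be a point of $X^*$ nearest to $x^t$. By redundancy, a minimizer of $Q_{S^t}$ lies within $\epsilon$ of $x^*$. Therefore
$$\Big\|\sum_{i\notin S^t}\nabla Q_i(x^*)\Big\|=\Big\|\sum_{i\in S^t}\nabla Q_i(x^*)\Big\|\le n\mu\epsilon .$$
Let $e=\frac1n\sum_{i\notin S^t}\nabla Q_i(x^t)$. By smoothness and (F3),
$$\|e\|\le\mu\epsilon+\frac{r\mu}n\|x^t-x^*\|\le\mu\epsilon+\rho\|\nabla Q(x^t)\| .$$
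Since $\rho+\alpha=1$, convexity of the square gives $\|e\|^2\le\rho\|\nabla Q(x^t)\|^2+\mu^2\epsilon^2/\alpha$. Now (F1) and the PL inequality yield
$$Q(x^{t+1})-Q^*\le\Big(1-\frac\alpha\kappa\Big)\big(Q(x^t)-Q^*\big)+\frac{\mu\epsilon^2}{2\alpha}.$$
Iterating proves the first claim, and (F3) gives the second. ∎

## B Appendix: Proof of the lower bound

### B.1 The construction

**A hidden valley.** For $z\in\mathbb R^{d-1}$, write $\ell=\|z\|$ and, if $z\neq0$, $\hat z=z/\ell$. Define
$$p(z)=L\langle u,z\rangle-(L-1)\|z\| .$$
Then $p(z)\le\ell$, with equality exactly on the ray through $u$. Also, $K_u=\{(s,y):p(y)>0\}$. For $z\ne0$,
$$\nabla p=Lu-(L-1)\hat z,\qquad\|\nabla^2p\|\le\frac L\ell,\qquad1-\langle u,\hat z\rangle=\frac{\ell-p}{L\ell}.\tag{1}$$
Wherever $p>0$, it follows that
$$\|\nabla p\|^2=1+2L(L-1)(1-\langle u,\hat z\rangle)\le2L .\tag{2}$$

Let $\beta(q)$ equal $2q$ on $[0,\frac12]$, $1$ on $[\frac12,2]$, $3-q$ on $[2,3]$, and $0$ elsewhere. Put
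$$\phi(q)=\frac14-\int_0^q\beta,\qquad G(z)=\frac12\|z\|^2+\phi(p(z)).$$

**The staircase.** For $j\in[m]$, let $b_j$ be the $m$-periodic function that equals $1-\cos2\pi\xi$ for $\xi\in[j,j+1]$ and $0$ on the rest of the period. Its integral over a period is $1$. Hence there is an $m$-periodic function $a_j$ with $\min a_j=1$ and
$$a_j'+b_j=1/m .\tag{3}$$
We have $0\le b_j\le2$ and $|b_j'|\le2\pi$, and $b_j'$ is $4\pi^2$-Lipschitz. Since $a_j'\le1/m$, we also have $1\le a_j\le2$.

For $\nu\in[0,1]^m$ with $|\nu|:=\sum_j\nu_j\le1$, put $A=\sum_j\nu_ja_j$ and $B=\sum_j\nu_jb_j$. Let $\chi(z)=(1-4\|z\|^2)_+^2$, and define
$$P(\xi,z)=\frac{\chi(z)}{100}\big(A(\xi)-B(\xi)\langle u,z\rangle\big),\qquad g(\xi,z)=G(z)+P(\xi,z).$$
On the support of $\chi$ we have $\ell\le\frac12$, so $0\le A-B\langle u,z\rangle\le3$ there. In particular $0\le P\le0.03$.

**Making the minimizer unique.** The function $g$ is periodic in $\xi$. We rescale it to single out one minimizer. Let
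$$\omega(s)=\sqrt{1+\sigma^2s^2},\qquad\xi(s)=\int_0^s\frac{dv}{\omega(v)},\qquad z=\frac y{\omega(s)},$$
and define
$$F_\nu(s,y)=\omega(s)^2\,g(\xi(s),z)+\frac12\sigma^2s^2 .$$
Set $f_0=F_0$, and set $f_j=F_{e_j}$ for $j\in[m]$, where $e_j$ is the $j$th unit vector. Since $F_\nu$ is affine in $\nu$, the convex combinations in part 3 of Lemma 1 are the functions $F_\nu$ with $\frac12\le|\nu|\le1$. Finally, let $J(s,y)\in[m]$ be congruent to $\lfloor\xi(s)\rfloor$ modulo $m$.

We have $\omega\omega'=\sigma^2s$ and $|\omega'|\le\sigma$. The chain rule gives
$$\nabla_yF_\nu=\omega\nabla_zg,\qquad\partial_sF_\nu=\omega\,\partial_\xi g+\omega\omega'\big(1+2g-\langle z,\nabla_zg\rangle\big).\tag{4}$$
Moreover,
$$\nabla_zg=\lambda z-\beta(p)\nabla p-\frac{\chi B}{100}u,\tag{5}$$
where
$$\lambda=1-0.16\,(1-4\ell^2)_+\big(A-B\langle u,z\rangle\big)\in[\tfrac12,1].$$
Near $z=0$ we have $\phi(p)=\frac14-p_+^2$. This function is continuously differentiable by (2), and $\beta(p)\nabla p$ is read as $0$ at $z=0$.

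### B.2 Proof of Lemma 1

**First**, we locate the minimizer. For $q\ge0$, the function $\frac12q^2+\phi(q)$ has derivative $q-\beta(q)$. The derivative is negative on $(0,1)$ and positive on $(1,\infty)$, and the function vanishes at $1$. Hence
$$G(z)\ge\tfrac12p_+^2+\phi(p_+)\ge0 ,$$
and $G(z)=0$ exactly when $\ell=p=1$, that is, when $z=u$. Since $P\ge0$ and $P(\xi,u)=0$, the function $F_\nu$ is nonnegative and vanishes exactly at $(0,u)$.

Near that point,
$$F_\nu=\tfrac12\|y\|^2+\tfrac12\omega^2-\omega\,p(y)+\tfrac12\sigma^2s^2 .$$
This expression is twice continuously differentiable there. Its Hessian at $(0,u)$ is block diagonal with blocks $\sigma^2$ and $I-\nabla^2p(u)$. The second block is at least $I$ because $p$ is concave, which proves local strong convexity.

Outside $K_u$ we have $\phi(p)=\frac14$, so $F_\nu\ge\frac14$. Finally, $F_\nu(0)=\frac14+A(0)/100\le0.27$, and this value does not involve $u$. This proves part 1.

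**Second**, we prove smoothness. Write
$$F_\nu=\tfrac12\|y\|^2+\tfrac12\sigma^2s^2+\Phi+\omega^2P,\qquad\Phi=\omega^2\phi(q),\qquad q=p(y)/\omega .$$
The gradient of $\Phi$ is
$$\nabla_y\Phi=-\omega\beta(q)\nabla p(y),\qquad\partial_s\Phi=\sigma^2s\,\big(2\phi(q)+q\beta(q)\big).$$
It is continuous everywhere and locally Lipschitz off the axis $y=0$. Almost everywhere,
$$\begin{aligned}
\nabla_y^2\Phi&=-\beta'\,\nabla p\nabla p^{\top}-\omega\beta\,\nabla^2p(y),\\
\partial_s\nabla_y\Phi&=-\omega'(\beta-q\beta')\nabla p,\\
\partial_s^2\Phi&=\sigma^2(2\phi+q\beta)+(\omega')^2q(\beta-q\beta').
\end{aligned}$$
Here $|\phi|\le2$, $|\beta'|\le2$ and $\omega\beta(q)\le2\|y\|$. Also, $\beta$ and $\beta'$ vanish outside $0\le q\le3$. By (1) and (2), all three expressions have norm $O(L)$. Thus $\nabla\Phi$ is $O(L)$-Lipschitz along every segment that avoids the axis. The axis has codimension at least two, so continuity extends this to all segments.

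The first derivatives of $\omega^2P$ are
$$\omega\nabla_zP\qquad\text{and}\qquad\omega\,\partial_\xi P+\sigma^2s\,(2P-\langle z,\nabla_zP\rangle).$$
Each term has the form $c(s)E(\xi,z)$ with $|c|\le\omega$ and $|c'|\le1$. The factor $E$ vanishes for $\|z\|\ge\frac12$, and it is bounded and Lipschitz with absolute constants. Where $\|z\|\le\frac12$, the map $(s,y)\mapsto(\xi,z)$ has derivative of norm at most $2/\omega$. By the product rule, each term is Lipschitz with an absolute constant. This proves part 2.

**Third**, we prove the PL inequality. Let $\frac12\le|\nu|\le1$ and $F=F_\nu$. We must show that
$$\|\nabla F\|^2\ge\frac{\sigma^2}{32L}F .\tag{6}$$
Since $g\le\frac12\ell^2+0.28$, we have
$$F\le\omega^2(g+\tfrac12)\le\omega^2(1+\ell^2).\tag{7}$$
Let $V=\{z:\frac12<p(z)<2\}$. There are three cases.

*Case 1: $z\in V$.* On this open set $P=0$, and
$$g=\tfrac12\ell^2+\tfrac12-p=\tfrac12\|z-u\|^2+(L-1)\big(\|z\|-\langle u,z\rangle\big).$$
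The last expression is $1$-strongly convex on all of $\mathbb R^{d-1}$ and has minimum $0$. Hence $\|\nabla_zg\|^2\ge2g$. Since $\langle z,\nabla p\rangle=p$, equation (4) gives $\partial_sF=\sigma^2s(2-p)$.

If $\|z-u\|\le\frac12$, then $p\le\frac32$, so
$$\|\nabla F\|^2\ge2\omega^2g+\tfrac14\sigma^4s^2\ge\tfrac12\sigma^2F .$$
Otherwise $g\ge\frac18$. Then (7) gives $F\le5\omega^2g$, so $\|\nabla F\|^2\ge\frac25F$. Both bounds imply (6).

*Case 2: $z\notin V$ and $\ell\ge\sigma$.* By (1) and (5), $\nabla_zg=X\hat z-Yu$, where
$$X=\lambda\ell+(L-1)\beta(p)\ge\frac\ell2,\qquad Y=L\beta(p)+\frac{\chi B}{100}\ge0 .$$
At least one of the following holds.

- $p\le3\ell/4$. Then (1) gives $1-\langle u,\hat z\rangle\ge1/(4L)$. The distance from $X\hat z$ to the ray through $u$ is $X\sqrt{1-\langle u,\hat z\rangle_+^2}$, which is at least $X/(2\sqrt L)$.
- $3\ell/4<p\le\frac12$. Then $Y-X\ge2p-\ell\ge\ell/2$.
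- $p\ge2$. Then $\ell\ge2$, $\chi=0$ and $\lambda=1$, so $X-Y=\ell-\beta(p)\ge\ell/2$.

Since $\|\nabla_zg\|\ge|X-Y|$, each alternative gives $\|\nabla_zg\|\ge\ell/(4\sqrt L)$. By (4) and (7),
$$\|\nabla F\|^2\ge\frac{\omega^2\ell^2}{16L}\ge\frac1{16L}\cdot\frac{\ell^2}{1+\ell^2}\,F\ge\frac{\sigma^2}{32L}F .$$

*Case 3: $\ell<\sigma$.* We differentiate in the direction $(1,-u)$. By (5),
$$\partial_\xi g-\langle u,\nabla_zg\rangle=\frac\chi{100}\big(A'+B-B'\langle u,z\rangle\big)-\lambda\langle u,z\rangle+\beta(p)\langle u,\nabla p\rangle .$$
The last term is nonnegative by (1). By (3), $A'+B=|\nu|/m\ge500\sigma$. Also $\chi\ge0.99$ and $|B'|\le2\pi$. The right side is therefore at least $4.9\sigma-0.1\sigma-\sigma\ge3\sigma$.

Next, $0\le2g\le0.6$, and (5) gives $|\langle z,\nabla_zg\rangle|\le\ell^2+2\ell\le0.1$. Thus the factor multiplying $\omega\omega'$ in (4) has absolute value at most $2$. It follows that
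$$\partial_sF-\langle u,\nabla_yF\rangle\ge\omega(3\sigma-2\sigma)=\omega\sigma .$$
Hence $\|\nabla F\|^2\ge\omega^2\sigma^2/2\ge\sigma^2F/4$, by (7). This completes the proof of (6), and so of part 3.

**Finally**, define $f_j^\circ$ in the same way as $f_j$, but replace $\phi(p(z))$ by $\frac14$ and delete the term $B\langle u,z\rangle$. This function does not depend on $u$. If $x\notin K_u$, then $\phi(p)=\frac14$ and $\beta(p)=0$. If $j\in[m]$ and $j\ne J(x)$, then $b_j(\xi)=b_j'(\xi)=0$. For $j=0$, the function $B$ vanishes identically. So neither change affects the value or the gradient at $x$, which proves part 4. ∎

### B.3 Proof of Theorem 2

**First**, we assign costs to the agents. Put
$$N=\min\{n,2k\},\qquad m=\lceil N/r\rceil,\qquad L=2\sqrt\Lambda .$$
Then $2\le m\le3k/r$ and $L\ge2$. Split $N$ agents into $m$ groups of size at most $r$. Give every agent in group $j$ the cost $f_j$, and give each remaining agent the cost $\frac knf_0$. Lemma 1 yields Assumption 3, $C_1L$-smoothness, and the claims about the minimizer.

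Let $w\in[0,1]^n$ have at most $k$ entries below $1$. Let $W_1$ be the total weight of the grouped agents, and let $W_0$ be $k/n$ times the total weight of the others.

- If $N=2k$, then $W_1\ge k\ge W_0$.
- If $N=n$, then $W_0=0$ and $W_1=\sum_iw_i$.

In both cases, the weighted average of the costs is a multiple of a convex combination covered by part 3 of Lemma 1. The multiplier is $(W_0+W_1)/\sum_iw_i\ge k/n$. The weighted average is therefore PL with constant $\frac kn\cdot\frac{\sigma^2}{64L}$.

Since $\sigma\ge r/(3000k)$, the ratio of the smoothness constant to this PL constant is at most
$$64\cdot3000^2\,C_1L^2\,\frac{nk}{r^2}=C_0\Lambda\frac{nk}{r^2}=\kappa,\qquad\text{where }C_0:=256\cdot3000^2\,C_1 .$$
After multiplying all costs by $\mu/(C_1L)$, Assumptions 1 and 4 hold. Assumption 2 is a special case of Assumption 4. Part 1 of Lemma 1 also shows that $Q(0)$ is independent of $u$, and that
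$$Q(x)\ge\tfrac{25}{27}Q(0)>0.9\,Q(0)\qquad\text{for all }x\notin K_u .\tag{8}$$

**Second**, we bound the probability of meeting the cone. Let $u$ be uniform on the unit sphere of $\mathbb R^{d-1}$, and fix $x=(s,y)$. If $y=0$, then $x\notin K_u$. Otherwise, the angle between $u$ and $y$ has density proportional to $\sin^{d-3}$ on $[0,\pi]$.

The event $x\in K_u$ requires an acute angle whose sine is at most $a:=\sqrt{2/L}=\Lambda^{-1/4}$. Using the sine as the variable of integration,
$$\Pr[x\in K_u]\le\frac{\int_0^av^{d-3}(1-v^2)^{-1/2}\,dv}{2\int_0^1v^{d-3}(1-v^2)^{-1/2}\,dv}\le\frac12a^{d-2}.\tag{9}$$
The second inequality follows by substituting $v=av'$ in the numerator.

**Finally**, we describe the adversary. At query $x$ it silences group $J(x)$, extended to exactly $r$ agents by a fixed rule.

Fix the algorithm's random seed. Run it with each $f_j$ replaced by $f_j^\circ$, stopping after at most $T$ rounds. This produces at most $T$ queries and one output, none of which depends on $u$. Suppose that all these points lie outside $K_u$. By part 4 of Lemma 1 and induction on the round, the real run is identical, so its output fails by (8).

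By (9) and a union bound, the success probability over $u$ is at most $\frac{T+1}2\Lambda^{-(d-2)/4}$. Averaging over the seed shows that the same bound holds for some fixed $u$. ∎

## C Appendix: Proof of Theorem 3

Rescale the variable and the costs so that $\gamma=\Delta=1$ and $\mu=\kappa$. For every set $R$ of at most $r$ agents, the function $\frac1n\sum_{i\in R}Q_i$ is then $\rho$-smooth and lies between $0$ and $Q$.

**First**, we give a stopping rule. Let $D=\operatorname{dist}(x,X^*)$ and $|S|=n-r$. Each $Q_i(x)$ is at most $\kappa D^2/2$. By (F3) and redundancy, $Q(x)$ and $Q_S(x)$ are both at least $D^2/2$. Hence
$$Q\le Q_S+\rho D^2/2\le2\rho\,Q_S .$$
Conversely, $Q_S\le2Q$ if $r\le n/2$, and $Q_S\le\kappa Q\le2\rho Q$ otherwise.

The server stops at the first query with $Q_{S^t}(x^t)\le1/(4\rho)$ and outputs that point, which has $Q\le\frac12$. Until then, every queried point has $Q>1/(8\rho^2)$. By the PL inequality, such a point satisfies
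$$\|\nabla Q\|\ge g_0:=1/(2\rho).\tag{10}$$

**Second**, we build local models of $Q$. Put $h=1/(100\rho^2)$ and $M=\lceil400\rho^3\rceil$. Let $\mathcal C$ be an $h$-net of the ball of radius $Mh$ around $x^0$. Let $\mathcal V$ be a $\rho h$-net of the ball of radius $2\rho$ around $0$. The usual volume bound allows
$$|\mathcal C|\le(1+2M)^d,\qquad|\mathcal V|\le(1+4/h)^d .$$

The server queries each $c\in\mathcal C$ once. Let $S_c$ be the set of agents that reply. Call $v\in\mathcal V$ *correct for $c$* if it lies within $\rho h$ of $\frac1n\sum_{i\notin S_c}\nabla Q_i(c)$.

For a query $x$ answered by a set $S$, and a pair $(c,v)$, define
$$\widehat Q(x')=\langle v,x'-c\rangle+\frac1n\sum_{i\in S_c\cap S}\big(Q_i(x')-Q_i(c)\big)+\frac1n\sum_{i\in S_c\setminus S}\langle\nabla Q_i(c),x'-c\rangle .$$
The server can compute $\hat q=\widehat Q(x)$ and $\hat g=\nabla\widehat Q(x)$.

Suppose that $v$ is correct. Both $[n]\setminus S_c$ and $S_c\setminus S$ contain at most $r$ agents. Therefore, on the ball of radius $2h$ around $c$,
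$$\|\nabla\widehat Q-\nabla Q\|\le\rho h+2\rho h+2\rho h=:e .$$
Since $\widehat Q(c)=0$, every query $x$ in this ball satisfies
$$\|\hat g-\nabla Q(x)\|\le e,\qquad|\hat q-(Q(x)-Q(c))|\le e\,\|x-c\| .\tag{11}$$

**Third**, we describe the search. The server queries $x^0$ and keeps a pool of queried points with their replies, initially just $x^0$. It runs $M$ stages. In each stage, it does the following for every pair $(c,v)$ such that some pool point lies within $h$ of $c$.

1. Among those pool points, select one with the smallest $\hat q$.
2. From it, take $\lceil\kappa\rceil$ steps of length $h/\lceil\kappa\rceil$, each in the current direction $-\hat g$, and query each new point. If $\hat g=0$, stay in place.

The endpoints join the pool at the end of the stage. After $j$ stages, the pool lies within $jh$ of $x^0$.

**Finally**, we show that the server stops. Consider a stage during which it does not. Let $x$ minimize $Q$ over the pool at the start of the stage, so that $Q(x)\le1$. Choose $c\in\mathcal C$ within $h$ of $x$. By (F2),
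$$\Big\|\frac1n\sum_{i\notin S_c}\nabla Q_i(c)\Big\|\le\sqrt{2\rho}+\rho h\le2\rho ,$$
so some $v$ is correct for $c$.

For this pair, (11) shows that the selected point has cost at most $Q(x)+2eh$. All subsequent steps stay within $2h$ of $c$. By (10) and (11), at each step $\hat g\ne0$ and $\langle\nabla Q,\hat g/\|\hat g\|\rangle\ge g_0-2e$. By smoothness, the steps together lower $Q$ by at least $h(g_0-2e)-h^2/2$.

The minimum of $Q$ over the pool thus falls by at least
$$h\,(g_0-20\rho h-h/2)\ge hg_0/2\ge1/M .$$
After $M$ such stages, some queried point would have $Q\le0$, and the server would have stopped there. The number of rounds is therefore at most
$$1+|\mathcal C|+M\lceil\kappa\rceil\,|\mathcal C|\,|\mathcal V|\le\kappa(C\rho)^{5d+3}.$$
∎

## D Appendix: Proof of Theorem 4

Define
$$\psi_\theta(q)=\begin{cases}q,&0\le q\le\theta,\\2\sqrt{\theta q}-\theta,&q>\theta,\end{cases}\qquad\qquad H_\theta(x)=\sum_{i=1}^n\psi_\theta(Q_i(x)).$$
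The function $\psi_\theta(q)$ is concave and continuously differentiable in $q$, nondecreasing in $\theta$, and at most $q$. Its derivative $w=\psi_\theta'(q)$ is the weight used by Algorithm 2. It satisfies
$$w\sqrt q\le\sqrt\theta,\qquad wq\ge\frac{\psi_\theta(q)}2,\qquad1-w\le\frac{\psi_\theta(q)}{5\theta}.\tag{12}$$
Only the last inequality needs checking, and only for $q>\theta$. With $v=\sqrt{q/\theta}$ it reads $2v^2-6v+5\ge0$, which always holds.

We prove by induction that
$$H_{\theta_t}(x^t)\le k\theta_t .\tag{13}$$
For $t=0$, we have $H_{\theta_0}(x^0)\le nQ(x^0)\le k\theta_0$. Now assume (13) for some $t$. Write $\theta=\theta_t$, $H=H_\theta(x^t)$ and $w_i=\psi_\theta'(Q_i(x^t))$ for all $i\in[n]$, including the stragglers. Costs and gradients below are evaluated at $x^t$ unless stated otherwise.

An agent with $w_i<1$ contributes more than $\theta$ to $H$, so there are at most $k$ such agents. By (12),
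$$W:=\sum_iw_i\ge n-k/5\ge4n/5 .$$

**First**, we show that the full weighted gradient is large:
$$\Big\|\sum_iw_i\nabla Q_i\Big\|^2\ge\frac{\gamma n}2H .\tag{14}$$
Under Assumption 4, the left side is at least $2\gamma W\sum_iw_iQ_i\ge\gamma WH$, which suffices.

Suppose instead that $n\ge4\kappa$. Form a random set $S$ by including each $i$ independently with probability $w_i$. Then $|S|\ge n-k$ always, and $\min Q_S=0$. By Assumption 2 and the bound $\Pr[i,j\in S]\ge w_iw_j$,
$$\mathbb E\Big\|\sum_{i\in S}\nabla Q_i\Big\|^2\ge2\gamma\,\mathbb E\Big[|S|\sum_{i\in S}Q_i\Big]\ge2\gamma W\sum_iw_iQ_i .$$
The left side equals
$$\Big\|\sum_iw_i\nabla Q_i\Big\|^2+\sum_iw_i(1-w_i)\|\nabla Q_i\|^2 .$$
By (F2), the last sum is at most $2\mu\sum_iw_iQ_i$. Therefore
$$\Big\|\sum_iw_i\nabla Q_i\Big\|^2\ge2\gamma(W-\kappa)\sum_iw_iQ_i\ge\gamma\Big(\frac{4n}5-\frac n4\Big)H ,$$
which gives (14).

**Second**, we bound the effect of one step. By (F2) and (12), each vector $w_i\nabla Q_i$ has norm at most $\sqrt{2\mu\theta}$. The terms lost to stragglers thus have a sum of norm at most $r\sqrt{2\mu\theta}$. By concavity,
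$$H_\theta(x^{t+1})\le H+\sum_iw_i\big(Q_i(x^{t+1})-Q_i(x^t)\big).$$
Apply (F1) to the $n\mu$-smooth function $\sum_iw_iQ_i$, with the weights held fixed. Using (14), then (13) and $8\kappa r^2\le nk$, we obtain
$$H_\theta(x^{t+1})\le\Big(1-\frac1{4\kappa}\Big)H+\frac{r^2\theta}n\le\Big(1-\frac1{8\kappa}\Big)k\theta=k\theta_{t+1}.$$
Lowering $\theta$ to $\theta_{t+1}$ does not increase $H_\theta$. This completes the induction.

**Finally**, let $U=\{i:Q_i(x^t)\le\theta_t\}$. By (13), $|U|\ge n-k$ and $|U|\,Q_U(x^t)\le k\theta_t$. Since also $Q_U(x^t)\le\theta_t$,
$$n\,Q_U(x^t)\le(|U|+k)\,Q_U(x^t)\le2k\theta_t .$$
By $k$-redundancy, $\arg\min Q_U=X^*$. Smoothness and (F3) now give
$$Q(x^t)\le\frac\mu2\operatorname{dist}(x^t,X^*)^2\le\kappa\,Q_U(x^t)\le\frac{2\kappa k\theta_t}n=2\kappa\Big(1-\frac1{8\kappa}\Big)^t\Delta .$$
∎
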